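\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mF{{\mathbb F}}
\def\mG{{\mathbb G}}
\def\mM{{\mathbb M}}
\def\mP{{\mathbb P}}
\def\sF{{\mathscr F}}
\def\sG{{\mathscr G}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\tW{\widetilde W}
\def\tX{\widetilde X}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{\bf Monotone MF-FBSDEs with discontinuous adjoint functions and additive noise in the control directions}
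\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear domination-monotonicity conditions require the adjoint function, which maps the backward variable to the control, to be cocoercive and hence Lipschitz. We show that noise can replace this requirement. We study mean-field forward-backward SDEs (MF-FBSDEs) with uncontrolled diffusion, an injective input matrix, and an additive, possibly degenerate noise that covers the control directions and is independent of the random coefficients. The adjoint function is monotone and Lipschitz only at large scales, so it may jump. The other coefficients are Lipschitz and monotone, with drifts strongly monotone in the forward variable and a cocoercive terminal map. We prove strong existence and uniqueness in two cases: when the adjoint function is minus a subgradient, and when all noise is additive and the forward drift has a constant linear part modulo the range of the independent noise. If the terminal map is strongly monotone, the solution is Lipschitz in the data. The main step is a strong monotonicity bound for the decoupling field that does not depend on the Lipschitz constant of the adjoint function. Under the same noise condition, strongly monotone linear-convex games with bounded closed, possibly finite, random input constraints have a unique open-loop Nash equilibrium in pure strategies. Linear-quadratic examples show that neither the uncontrolled diffusion nor the range condition on the noise can be dropped.
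\end{abstract}

\noindent\textbf{Keywords:} MF-FBSDE; Domination-monotonicity; Discontinuous adjoint function; Decoupling field; Nonconvex input constraints.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\sF,\mP)$ carrying two independent Brownian motions, $W=(W_1,\dots,W_d)^\top$ and $\tW$, the second of dimension $\ell$. Let $\mF=\{\sF_t\}$ be the augmented filtration of $(W,\tW)$ and $\mG=\{\sG_t\}$ that of $W$. Random coefficients are adapted to $\mG$, and solutions and controls are adapted to $\mF$.

The maximum principle turns a stochastic control problem or game into a coupled forward-backward SDE. On long time intervals and with random coefficients, such equations are usually solved under the monotonicity conditions of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}; see \cite{BHTY,BYZ,CD} for mean-field versions. The domination-monotonicity conditions of Yu \cite{Yu} and Tian and Yu \cite{TY} fit this method to linear-quadratic problems. Liu, Niu, Wang and Yu \cite{LNWY} made these conditions nonlinear by means of an \emph{adjoint function} $h$. Wu \cite{Wu} carried them over to mean-field systems with initial couplings, and that paper is our starting point.

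The nonlinear theory rests on the inequality
\begin{equation}\label{coco}
\la h(t,p)-h(t,q),p-q\ra\le -c\,|h(t,p)-h(t,q)|^2 .
\end{equation}
In a control problem, $h(t,p)$ minimizes $\la p,u\ra$ plus the control cost over the constraint set. Thus \eqref{coco} is the reason for assuming convex constraints and uniformly convex control costs. An actuator with the two positions $\pm1$ gives $h(p)=-\mathrm{sgn}(p)$, which is monotone but violates \eqref{coco}. Solvability can then fail. With $\mathrm{sgn}(0)=1$, the system
\[
X'=-\mathrm{sgn}(Y),\qquad Y'=-X,\qquad X(0)=0,\quad Y(T)=X(T)
\]
has no solution, since $X(T)^2=-\int_0^T(|Y|+X^2)\dif t$ forces $X=Y=0$.

We ask when noise makes \eqref{coco} unnecessary. We consider the following MF-FBSDE, called System $(\pi)$, in which $m_t=\Law(X_t,Y_t)$:
\begin{equation}\label{pi}
\begin{cases}
\dif X_t=\big[b(t,X_t,Y_t,m_t)+B_tu_t+\bar B_t\mE u_t\big]\dif t+\sum_{j}(C_{j,t}X_t+\kappa_{j,t})\dif W_{j,t}+\sigma\dif\tW_t,\\[2pt]
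\dif Y_t=\big[f(t,X_t,Y_t,m_t)-\sum_jC_{j,t}^\top Z_{j,t}\big]\dif t+\sum_jZ_{j,t}\dif W_{j,t}+\widetilde Z_t\dif\tW_t,\\[2pt]
u_t=h(t,p_t),\qquad p_t=B_t^\top Y_t+\bar B_t^\top\mE Y_t,\\[2pt]
X_0=\Psi(Y_0),\qquad Y_T=\Phi(X_T,\Law(X_T)).
\end{cases}
\end{equation}
Here $X,Y$ take values in $\mR^n$ and $u,p$ in $\mR^k$. The maps $b,f,\Phi,\Psi$ are Lipschitz and monotone, the pair $(f,b)$ is strongly monotone in $x$, and $\Phi$ is cocoercive. The matrix $B$ is uniformly injective, $\sigma$ is constant, and $\Ran B\subset\Ran\sigma$. The function $h$ is monotone and satisfies $|h(t,p)-h(t,q)|\le L(1+|p-q|)$. We treat two cases:
\begin{itemize}
\item[(A)] $-h$ is a subgradient of a convex function;
\item[(B)] $h$ is any such monotone map, $C_j=0$, and $b$ has a constant linear part modulo $\Ran\sigma$.
\end{itemize}
The exact hypotheses are Assumptions 1 and 2 below. Under them we prove the following.

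First, System $(\pi)$ has a unique strong solution for every $T$ and in every dimension (Theorem \ref{main}). The process $p$ spends no time at the discontinuities of $h$, so the solution does not depend on the values of $h$ there. The system need not come from an optimization problem, and its monotone mean-field terms need not be small.

Second, $h$ behaves along the solution as if it were Lipschitz (Theorem \ref{stab}). Suppose that $\Phi$ is strongly monotone. In case (A), every adapted square integrable $p'$ then satisfies
\begin{equation}\label{dom}
\mE\int_0^T\la h(t,p_t)-h(t,p_t'),p_t-p_t'\ra\dif t\le -c\,\mE\Big(\int_0^T|h(t,p_t)-h(t,p'_t)|\dif t\Big)^2 .
\end{equation}
This is \eqref{coco} in the norm needed to estimate a drift, and here it is a conclusion. In both cases the solution is Lipschitz in the data, and small nonmonotone couplings through expectations, as in \cite{Wu}, can be added.

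These results do not contain those of \cite{LNWY,Wu}, where the diffusion may be controlled and no strong monotonicity in $x$ is needed. The closest work we know on discontinuity in $Y$ is by Chen, Ma and Yin \cite{CMY}. For a class of Markovian systems with nondegenerate noise, they construct weak solutions and prove strong well-posedness in dimension one. The results of \cite{LMT,NX} allow coefficients that are only measurable in $X$, but they assume deterministic coefficients, nondegenerate noise and continuity conditions in the backward variables. We know of no earlier strong well-posedness theorem for a drift discontinuous in a multidimensional $Y$ with random coefficients and degenerate noise.

The difficulty is that the noise acts on $X$ while the discontinuity lies in $Y$. If $Y_t=\varphi(t,X_t)$, the noise reaches $Y$ only where $D\varphi$ is nondegenerate. A steep adjoint function pushes $D\varphi$ towards zero through the quadratic term of the Riccati equation, so the usual lower bound is lost as the Lipschitz constant of $h$ grows. Lemma \ref{key} gives a lower bound that is independent of this constant.

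Some of the ingredients have a history. Decoupling fields for random coefficients are developed in \cite{MWZZ}. Lemma \ref{key} is related in spirit to the constant rank theorems begun in \cite{CF}, which concern smooth nonlinearities. For scalar uniformly elliptic problems with finitely many actions, a lower bound on the second derivative of the value function appears in \cite{Miao}. That noise controls time integrals of derivatives of a rough drift, and hence Jacobians, is an idea from \cite{Davie,FGP}. Our occupation bound \eqref{occ} is a stochastic form of the structural assumption of deterministic bang-bang theory, where it is used to obtain quadratic growth in $L^1$ \cite{CWW}.

We apply the theorems to versions of the two problems in \cite{Wu}.

\textbf{Linear-convex problem (Problem (LC)).} Several players each steer a linear mean-field system by an initial control and a process control. The constraint sets for the process controls are compact and random, and may be finite. Under the noise and monotonicity conditions above, Section 4 gives a unique open-loop Nash equilibrium with quadratic growth of each cost.

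\textbf{Linear-quadratic problem with input constraints (Problem (LQ-IC)).} Section 5 fixes an injective input matrix $B$ and the noise matrices. The Hamiltonian system is solvable for all compact constraint sets and all remaining data, with positive definite running state cost, if and only if the diffusion is uncontrolled and $\Ran B\subset\Ran\sigma$. Kalman's rank condition on the noise is not enough. For other work on constrained and bang-bang stochastic control see \cite{Benes,CGLR,JX,LLLL}.

\section{Notations}

We write $\mE_t=\mE[\,\cdot\,|\sF_t]$, $D$ for the derivative in the space variable, and $\mathbb B_r(p)$ for an open ball. The letter $\cN$ denotes a standard Gaussian vector independent of everything else. Laws are compared in the $2$-Wasserstein distance. We use the following spaces.
\begin{itemize}
\item[1)] $L^2_\mF$ and $L^2_\mG$ consist of the progressive processes that are square integrable on $\Omega\times[0,T]$.
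\item[2)] $\mM$ consists of the $\mF$-progressive triples $V=(X,Y,Z)$, where $Z=(Z_1,\dots,Z_d,\widetilde Z)$ and $X,Y$ are continuous, such that
\[
\|V\|^2:=\mE\Big[\sup_t|X_t|^2+\sup_t|Y_t|^2+\int_0^T|Z_t|^2\dif t\Big]<\infty .
\]
\item[3)] A \emph{perturbation} is a tuple $e=(e_1,\dots,e_5)$. The vector $e_1$ is added to the initial condition and $e_2\in L^2(\sF_T)$ to the terminal condition. The processes $e_3,e_4,e_5\in L^2_\mF$ are added to the two drifts and to the diffusion coefficient of $X$. We let $\|e\|^2$ be the sum of their squared $L^2$ norms.
\end{itemize}
For $g:\mR^k\to\mR^k$ and $r>0$ put
\[
\osc_rg(p):=\sup\{|g(q)-g(q')|:q,q'\in\mathbb B_r(p)\},\qquad g_r(p):=\mE\,g(p+r\cN).
\]
If $g$ also depends on $(\omega,t)$, both operations act on $p$ only.

\section{Well-posedness of MF-FBSDEs with discontinuous adjoint functions}

\subsection{Assumptions}

Fix $L\ge1$, $\mu\in(0,1]$ and $\nu\in\{0,1\}$. A hat denotes the difference of two values.

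\medskip\noindent\textbf{Assumption 1:}
\begin{itemize}
\item[(i)] $b,f,h,B,C_j,\kappa_j$ are jointly measurable and $\mG$-progressive, and $\Phi$ is $\sG_T$-measurable. $\Psi$ and $\bar B$ are deterministic, and $\sigma\in\mR^{n\times\ell}$ is constant. The processes $b(\cdot,0,0,\delta_0)$, $f(\cdot,0,0,\delta_0)$, $h(\cdot,0)$, $\kappa_j$ and the variable $\Phi(0,\delta_0)$ are square integrable. The maps $b,f,\Phi,\Psi$ are $L$-Lipschitz in their space and measure arguments, and $B,\bar B,C_j,\sigma$ are bounded by $L$.
\item[(ii)] (Monotonicity conditions) $\la\hat\Psi,\hat y\ra\le0$, and
\begin{equation}\label{mono}
\la\hat f,\hat x\ra+\la\hat b,\hat y\ra\le-\mu|\hat x|^2,\qquad \la\hat\Phi,\hat x\ra\ge\mu|\hat\Phi|^2+\mu\nu|\hat x|^2 .
\end{equation}
We require \eqref{mono} pointwise when the measure is held fixed. We also require it in expectation when the space arguments are square integrable random variables and the measures are their laws.
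\item[(iii)] (Adjoint function) For all $(\omega,t)$ and $p,q\in\mR^k$,
\begin{equation}\label{adj}
\la h(t,p)-h(t,q),p-q\ra\le0,\qquad |h(t,p)-h(t,q)|\le L(1+|p-q|).
\end{equation}
\item[(iv)] (Noise) $B_t=\sigma\Theta_t$ for a $\mG$-progressive $\Theta$ with $|\Theta_t|\le L$, and $B_t^\top B_t\ge\mu I$.
\end{itemize}

\noindent\textbf{Assumption 2:} One of the following holds.
\begin{itemize}
\item[(A)] $-h(t,p)\in\partial_p\cH(t,p)$ for a $\mG$-progressive function $\cH$ that is convex in $p$.
\item[(B)] $C_j=0$ for all $j$, and $b(t,x,y,m)=Ax+b_0(t,m)+\sigma b_1(t,x,y,m)$. Here $A$ is a constant matrix with $|A|\le L$, the maps $b_0,b_1$ are $\mG$-progressive, and $b_1$ is $L$-Lipschitz.
\end{itemize}

\begin{rem}
Condition \eqref{adj} holds for every bounded monotone map and, for a suitable $L$, for every map satisfying \eqref{coco}. If $\sigma$ has rank $n$, the form of $b$ in (B) is no restriction. Case (B) allows any Borel selection $u=h(p)$ of solutions of the variational inequality $\la p+\Lambda u,v-u\ra\ge0$, $v\in U$, where $U$ is compact and convex and $\Lambda+\Lambda^\top\ge0$. Such a map is in general neither continuous nor a gradient.
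\end{rem}

Put $w(t):=\nu+T-t$. The symbol $T'$ denotes any time in $(0,T]$ with $w(T')>0$, so $T'=T$ is allowed when $\nu=1$. The constants $C,c>0$ depend only on $L,\mu,T$ and the dimensions, and on $T'$ where it appears. Constants $C_*$ may also depend on bounds for the derivatives of $h$ and the second derivatives of $b,f,\Phi$. All results of this section are proved in the Appendix.

\subsection{Prior estimates}

\begin{lem}\label{prior}
Let Assumption 1 (i), (ii) hold. Let $(V,u)$ and $(V',u')$ in $\mM\times L^2_\mF$ satisfy \eqref{pi} with perturbations $e$ and $e'$, except that the relation $u=h(t,p)$ is not imposed. Then
\begin{align}
\mE\Big[\sup_t|\hat Y_t|^2+\int_0^T(|\hat X_t|^2+|\hat Z_t|^2)\dif t\Big]&\le C\Big[\Big(\mE\int_0^T\la\hat u_t,\hat p_t\ra\dif t\Big)^++\|\hat e\|\|\hat V\|+\|\hat e\|^2\Big],\label{pr1}\\
\mE\sup_t|\hat X_t|^2&\le C\Big[\mE\sup_t|\hat Y_t|^2+\mE\Big(\int_0^T|\hat u_t|\dif t\Big)^2+\|\hat e\|^2\Big].\label{pr2}
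\end{align}
\end{lem}

\subsection{Method of continuity}

The next lemma is the classical argument of \cite{HP,PW}.

\begin{lem}\label{cont}
Let Assumption 1 (i)--(iii) hold, possibly with $\mF$ in place of $\mG$, and let $h$ be uniformly Lipschitz in $p$. Then System $(\pi)$ has a unique solution in $\mM$ for every perturbation $e$, and $\|\hat V\|\le C_*\|\hat e\|$.
\end{lem}

\subsection{Estimates independent of the Lipschitz constant of $h$}

Call System $(\pi)$ \emph{regular} if the coefficients do not depend on laws, $\bar B=0$, $\Psi$ is constant, and $b,f,\Phi,h$ are $C^2$ in the space variables with bounded first and second derivatives.

\begin{lem}\label{key}
Consider a regular system satisfying Assumptions 1 and 2. Then $Y_t=\varphi(t,X_t)$ for a $\mG$-progressive field $\varphi$ with
\begin{equation}\label{bilip}
|\varphi(t,x)-\varphi(t,x')|\le C|x-x'|,\qquad\la\varphi(t,x)-\varphi(t,x'),x-x'\ra\ge c\,w(t)^n|x-x'|^2 .
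\end{equation}
Let $g$ be any $\mG$-progressive, possibly discontinuous map satisfying \eqref{adj}. In case (A), assume also that $-g$ is a subgradient of a convex function. Then
\begin{equation}\label{occg}
\mE_t\int_t^{T'}\osc_rg(s,p_s)\dif s\le Cr\qquad\text{for all }t\le T',\ r>0 .
\end{equation}
\end{lem}

\subsection{Existence and uniqueness}

A \emph{relaxed solution} is a pair $(V,u)\in\mM\times L^2_\mF$ that satisfies \eqref{pi} with $u_t=h(t,p_t)$ weakened to
\[
\la u_t-h(t,q),p_t-q\ra\le0\quad\text{for all }q\in\mR^k,\qquad \dif t\otimes\dif\mP\text{-a.e.}
\]
For $h=-\mathrm{sgn}$ this allows any $u_t\in[-1,1]$ when $p_t=0$.

\begin{thm}\label{main}
Under Assumptions 1 and 2, System $(\pi)$ has a unique solution $V\in\mM$, and there is no other relaxed solution. It satisfies
\begin{equation}\label{occ}
\mE_t\int_t^{T'}\osc_rh(s,p_s)\dif s\le Cr\qquad\text{for all }t\le T',\ r>0 .
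\end{equation}
For almost every $(\omega,t)$, the map $h(t,\cdot)$ is continuous at $p_t$, and $Y_t=\varphi(t,X_t)$ for a $\mG$-progressive field $\varphi$ satisfying \eqref{bilip}.
\end{thm}

\begin{thm}\label{stab}
Let Assumptions 1 and 2 hold, and let $V,p,u$ be given by Theorem \ref{main}.
\begin{itemize}
\item[(1)] If $p'\in L^2_\mF$ and $|p'_t-p_t|\le R_t$ for a continuous adapted nondecreasing process $R$, then
\[
\mE\Big(\int_0^{T'}|h(t,p_t')-h(t,p_t)|\dif t\Big)^2\le C\,\mE R_T^2 .
\]
\item[(2)] In case (A), let $u'\in L^2_\mF$ and $\mathfrak g_t(u'):=\sup_q[\cH(t,p_t)-\cH(t,q)+\la u'_t,p_t-q\ra]$. Then
\[
\mE\Big(\int_0^{T'}|u'_t-u_t|\dif t\Big)^2\le C\,\mE\int_0^{T'}\mathfrak g_t(u')\dif t .
\]
In particular \eqref{dom} holds with $T'$ in place of $T$.
\item[(3)] Let $\nu=1$. Let $V'\in\mM$ solve \eqref{pi} with a perturbation $e$ and with $u'_t=h(t,p'_t+\varrho_t)$, where $\varrho$ is bounded and $\mF$-progressive. Then
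\[
\|V-V'\|^2+\mE\Big(\int_0^T|u_t-u_t'|\dif t\Big)^2\le C\big(\|e\|^2+\|\varrho\|_\infty^2\big).
\]
\item[(4)] Let $\nu=1$. Let $b,f,\Phi$ depend on a further parameter $v\in\mR^{2n}$, and shift the argument of $h$ by a deterministic measurable $\varrho(t,v)$ with $\varrho(\cdot,0)$ bounded. Suppose that Assumptions 1 and 2 hold for each $v$, with the same case, constants and matrix $A$, and that $b,f,\Phi,\varrho$ are $\varepsilon$-Lipschitz in $v$. If $\varepsilon\le c$, the system with $v=(\mE X_t,\mE Y_t)$ has a unique solution.
\end{itemize}
\end{thm}

\section{Application to stochastic linear-convex problems}

There are $K\ge1$ players. Player $i$ chooses an initial control $\xi_i\in U_{0i}$ and an $\mF$-progressive control $u_i$ with $u_i(t)\in U_i(\omega,t)$. The state $X=(X_1,\dots,X_K)$ satisfies
\begin{equation}\label{state}
\begin{cases}
\dif X=[AX+\bar A\mE X+Bu+\bar B\mE u+\rho]\dif t+\sum_j(C_jX+\kappa_j)\dif W_j+\sigma\dif\tW,\\
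X(0)=H\xi+x_0,
\end{cases}
\end{equation}
where $A,\bar A,B,\bar B,C_j,H$ are block diagonal with one block per player. Player $i$ minimizes
\[
J_i=f_{1i}(\xi_i)+\mE\Big[f_{2i}(X(T))+\int_0^T\big(f_{3i}(t,X(t))+f_{4i}(t,u_i(t))\big)\dif t\Big].
\]
Problem (LC) is to find an open-loop Nash equilibrium. For $K=1$ this is an optimal control problem. Stacking the two states of \cite{Wu} into one block gives the dynamics of that paper, with uncontrolled diffusion and the added noise $\sigma\dif\tW$.

\medskip\noindent\textbf{Assumption 3:}
\begin{itemize}
\item[1)] $A,B,C_j$ are bounded and $\mG$-progressive, $\bar A,\bar B$ are bounded and deterministic, $H,\sigma$ are constant, and $\rho,\kappa_j\in L^2_\mG$. Assumption 1 (iv) holds.
\item[2)] $U_{0i}$ is nonempty, closed and convex, and $f_{1i}$ is finite and strongly convex. The sets $U_i(\omega,t)$ are nonempty compact subsets of a fixed ball and form a $\mG$-progressive set-valued map. The function $f_{4i}$ is $\mG$-progressive, continuous in $u_i$, and uniformly bounded on that ball.
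\item[3)] $f_{2i}$ is $\sG_T$-measurable and $f_{3i}$ is $\mG$-progressive. Both have uniformly Lipschitz gradients in $x$. At $x=0$ their values are integrable and their gradients are square integrable. The maps $\Phi:=(\nabla_{x_i}f_{2i})_i$ and $F:=(\nabla_{x_i}f_{3i})_i$ satisfy
\[
\la\hat F,\hat x\ra\ge\mu|\hat x|^2,\qquad\la\hat\Phi,\hat x\ra\ge\mu|\hat\Phi|^2+\mu\nu|\hat x|^2 .
\]
\end{itemize}
Part 3) is a monotonicity condition of Rosen's type \cite{Rosen}. For $K=1$ and $\nu=0$ it says that the running state cost is strongly convex and the terminal cost is convex. Neither $U_i$ nor $f_{4i}$ has to be convex, and $\bar A,\bar B$ may be large.

By the measurable maximum theorem, we may choose a jointly measurable minimizer $h_i(t,p_i)$ of $\la p_i,v\ra+f_{4i}(t,v)$ over $v\in U_i(\omega,t)$. Let $\bar h_i(y_i)$ be the minimizer of $\la H_i^\top y_i,v\ra+f_{1i}(v)$ over $U_{0i}$. The Hamiltonian system is System $(\pi)$ with $h=(h_i)_i$, the map $\Phi$ above, and
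\begin{equation}\label{ham}
b=Ax+\bar A\mE X+\rho,\qquad f=-F(t,x)-A^\top y-\bar A^\top\mE Y,\qquad\Psi(y)=H\bar h(y)+x_0 .
\end{equation}

\begin{thm}\label{game}
Under Assumption 3, the Hamiltonian system has a unique solution, and
\[
\xi_i^*=\bar h_i(Y_i(0)),\qquad u_i^*(t)=h_i\big(t,B_i^\top Y_i(t)+\bar B_i^\top\mE Y_i(t)\big)
\]
is the unique open-loop Nash equilibrium. There is $c>0$, depending on the data and on $T'$, such that a deviation of player $i$ to $(\xi_i,u_i)$ increases $J_i$ by at least
\[
c\,|\xi_i-\xi_i^*|^2+c\,\mE\Big(\int_0^{T'}|u_i-u_i^*|\dif t\Big)^2 .
\]
\end{thm}

\begin{proof}
The map $h$ is bounded, and $-h$ is a subgradient of
\[
\cH(t,p)=\sum_i\max_{v\in U_i(\omega,t)}\big[-\la p_i,v\ra-f_{4i}(t,v)\big].
\]
Strong convexity of $f_{1i}$ makes $\Psi$ Lipschitz with $\la\hat\Psi,\hat y\ra\le0$. In \eqref{mono} the terms with $A$ cancel pointwise, and those with $\bar A$ cancel in expectation. So Assumptions 1 and 2(A) hold, and Theorem \ref{main} applies.

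Take any admissible profile $(\xi,u)$ with state $X$. Let $(Y,Z)$ solve the linear backward equation given by \eqref{ham}, and let $p=B^\top Y+\bar B^\top\mE Y$. A deviation of player $i$ to $(\xi_i',u_i')$ changes only $X_i$. It\^o's formula for $\la Y_i,X_i'-X_i\ra$ gives
\begin{align}\label{dual}
J_i'-J_i={}&\big[f_{1i}(\xi_i')-f_{1i}(\xi_i)+\la H_i^\top Y_i(0),\xi_i'-\xi_i\ra\big]\nonumber\\
&+\mE\int_0^T\big[f_{4i}(t,u_i')-f_{4i}(t,u_i)+\la p_i,u_i'-u_i\ra\big]\dif t+\mathcal R .
\end{align}
Here $\mathcal R$ collects the Taylor remainders of $f_{2i}$ and $f_{3i}$. These functions are convex in $x_i$ and have Lipschitz gradients, so
\[
0\le\mathcal R\le C\Big[|\xi_i'-\xi_i|^2+\mE\Big(\int_0^T|u_i'-u_i|\dif t\Big)^2\Big].
\]

For the profile $(\xi^*,u^*)$, the first bracket in \eqref{dual} is at least $c|\xi_i'-\xi_i^*|^2$. By the definition of $\cH$, the integrand is at least $\mathfrak g_t(u')\ge0$, where $u'$ is the profile after the deviation. Theorem \ref{stab}(2) gives the stated increase, so this profile is an equilibrium.

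Conversely, let $(\xi,u)$ be an equilibrium. Taking $\xi_i'=\xi_i+\theta(v-\xi_i)$ with $v\in U_{0i}$ and $\theta\downarrow0$ shows that $\xi_i=\bar h_i(Y_i(0))$. Next cut $[0,T]$ into $N$ equal intervals and replace $u_i$ by $h_i(t,p_i)$ on one of them. Then $\mathcal R\le C/N^2$. Sum \eqref{dual} over the $N$ choices and let $N\to\infty$. It follows that $u_i$ minimizes $\la p_i,\cdot\ra+f_{4i}(t,\cdot)$ over $U_i$ almost everywhere. Hence $(X,Y,Z,u)$ is a relaxed solution, and Theorem \ref{main} gives uniqueness.
\end{proof}

\section{Application to stochastic linear-quadratic problems with input constraints}

Let $d=1$ and let all matrices be constant. Problem (LQ-IC) is to minimize $J_0(u)+\frac12\mE\int_0^T|u_t|^2\dif t$ over controls with values in a compact set $U$, where
\[
J_0(u)=\tfrac12\mE\Big[\la GX_T,X_T\ra+\int_0^T\la QX_t,X_t\ra\dif t\Big]
\]
and $X$ solves the first equation below. With $\Pi_U(q)$ the set of points of $U$ nearest to $q$, the first order Hamiltonian system is
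\begin{equation}\label{lq}
\begin{cases}
\dif X=(AX+Bu)\dif t+(C_1X+D_1u)\dif W+\sigma\dif\tW,& X_0=x_0,\\
\dif Y=-(QX+A^\top Y+C_1^\top Z_1)\dif t+Z_1\dif W+\widetilde Z\dif\tW,& Y_T=GX_T,\\
u\in\Pi_U(-B^\top Y-D_1^\top Z_1).
\end{cases}
\end{equation}

\begin{thm}\label{iff}
Fix $T$, an injective matrix $B$, and matrices $D_1$ and $\sigma$. The following are equivalent.
\begin{itemize}
\item[(1)] System \eqref{lq} has a solution in $\mM$ for all $A$, $C_1$, $x_0$, all $Q>0$, $G\ge0$, and all nonempty compact $U$.
\item[(2)] $D_1=0$ and $\Ran B\subset\Ran\sigma$.
\end{itemize}
In this case the solution is unique and gives the unique optimal control.
\end{thm}

\begin{proof}
Suppose (2). Theorem \ref{game} with $K=1$ and $H=0$ gives (1) and the optimal control. Every solution of \eqref{lq} is a relaxed solution, so it is unique.

Suppose (1), and take $U=\{\pm v\}$ with $v\ne0$. A solution has $u=\alpha v$, where $\alpha=\pm1$ minimizes $\alpha\la v,B^\top Y+D_1^\top Z_1\ra$ over $\{\pm1\}$ and hence over $[-1,1]$. Convexity and It\^o's formula give
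\[
J_0(0)-J_0(u)\ge\mE\int_0^T\la B^\top Y+D_1^\top Z_1,-u\ra\dif t\ge0 .
\]
If (2) fails, we choose data for which $J_0(u)>J_0(0)$ for every $U$-valued $u$.

If $D_1v\ne0$ for some $v$, take $C_1=-D_1v(Bv)^\top/|D_1v|^2$, $G=I$, $A=-\lambda I$ and $Q=2\lambda I-C_1^\top C_1$, with $\lambda$ so large that $Q>0$. The terms linear in $\alpha$ cancel in It\^o's formula for $|X|^2$. Therefore
\[
J_0(\alpha v)=J_0(0)+\tfrac12|D_1v|^2\,\mE\int_0^T\alpha_t^2\dif t>J_0(0).
\]

If $D_1=0$ and $Bv\notin\Ran\sigma$ for some $v$, choose $Q>0$ with $\sigma^\top QBv=0$. Take $A=C_1=G=0$ and $x_0=0$. Then
\[
J_0(\alpha v)=J_0(0)+\tfrac12\la QBv,Bv\ra\,\mE\int_0^T\Big(\int_0^t\alpha_s\dif s\Big)^2\dif t>J_0(0).\qedhere
\]
\end{proof}

The range condition cannot be replaced by Kalman's rank condition for $(A,\sigma)$.

\begin{exa}
Let $T=1$, $Q=G=I$, $U=\{\pm5\}$, and let the state $(z,y)\in\mR^2$ satisfy
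\[
\dif z=(y+u)\dif t,\qquad\dif y=\dif\tW,\qquad z_0=y_0=0 .
\]
The pair $(A,\sigma)$ is controllable. We show that \eqref{lq} has no solution.

Suppose it has one. The first component $p$ of $Y$ has drift $-z$ and terminal value $z_1$, and $u=-5\,\mathrm{sgn}(p)$ when $p\ne0$. Put
\[
\psi(t,y)=\tfrac{2-t}4(y-1)_+^2+(t-\tfrac12)_+,\qquad\beta(t,z,y)=\tfrac12(z+\psi(t,y))_+^2 .
\]
Since $y-\frac14(y-1)_+^2\le2$, we have $\psi_t+\frac12\psi_{yy}+y-5\le-1$. Also $\frac12\psi_y^2\le\psi$. So when $u=-5$, the drift of $\beta(t,z_t,y_t)$ is at most
\[
\big(-(z+\psi)+\psi\big)1_{\{z+\psi>0\}}\le-z .
\]
On $\{p>\beta\}$ we have $u=-5$, so $(p-\beta)_+$ is a submartingale by Tanaka's formula. It vanishes at time $1$, because $z\le\frac12(z+\frac12)_+^2$. Hence $p\le\beta(t,z,y)$, and by symmetry $p\ge-\beta(t,-z,-y)$.

Up to $\tau=\frac12\wedge\inf\{t:|y_t|=1\}$ these bounds give $zp\ge0$. Therefore
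\[
0\le\mE[z_\tau p_\tau]=\mE\int_0^\tau(-z^2+py-5|p|)\dif t\le-\mE\int_0^\tau z^2\dif t .
\]
Thus $z=0$ and $|u|=|y|\le1$ on $[0,\tau]$, which contradicts $u\in U$.
\end{exa}

\begin{rem}
The independence of the coefficients from $\tW$ cannot be dropped either. Take $n=1$, $\dif X=-\mathrm{sgn}(Y)\dif t+\dif\tW$, $X_0=0$, $f=-(x-\tW_t)$ and $\Phi=x-\tW_T$. It\^o's formula for $(X-\tW)Y$ forces $X=\tW$, which is impossible.
\end{rem}

\section{Appendix}

\subsection{Proofs of the results in Section 3}

We often use the following standard fact. If $a\ge0$ is progressive and $\mE_t\int_t^{t'}a_s\dif s\le m$ for all $t$ in an interval ending at $t'$, then the same bound holds at stopping times in that interval, and
\begin{equation}\label{energy}
\mE_t\Big(\int_t^{t'}a_s\dif s\Big)^2=2\,\mE_t\int_t^{t'}a_s\,\mE_s\Big[\int_s^{t'}a_r\dif r\Big]\dif s\le2m^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{prior}]
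Apply It\^o's formula to $\la\hat X,\hat Y\ra$. The terms with $C_j$ cancel, and $\mE\la B\hat u+\bar B\mE\hat u,\hat Y\ra=\mE\la\hat u,\hat p\ra$. By Assumption 1 (ii),
\[
\mu\,\mE\Big[|\hat\Phi|^2+\nu|\hat X_T|^2+\int_0^T|\hat X_t|^2\dif t\Big]\le\mE\int_0^T\la\hat u_t,\hat p_t\ra\dif t+C\|\hat e\|\|\hat V\| .
\]
The standard estimate for Lipschitz mean-field BSDEs bounds the squared norms of $\hat Y$ and $\hat Z$ by $C\mE[|\hat\Phi|^2+\int_0^T|\hat X|^2\dif t]+C\|\hat e\|^2$. This gives \eqref{pr1}. Inequality \eqref{pr2} is the standard estimate for the forward equation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cont}]
For $\alpha\in[0,1]$, replace $(b,h,f,\Phi,\Psi)$ by
\[
\big(\alpha b,\ \alpha h,\ \alpha f-(1-\alpha)x,\ \alpha\Phi,\ \alpha\Psi\big).
\]
These coefficients satisfy the hypotheses with the same $L,\mu$ and with $\nu=0$. The proof of Lemma \ref{prior} did not use $\mG$. Since $\la\hat u,\hat p\ra\le0$ and $|\hat u|\le C_*|\hat p|$, it gives $\|\hat V\|\le C_*\|\hat e\|$ uniformly in $\alpha$.

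At $\alpha=0$ the system is decoupled and solvable for every $e$. Suppose it is solvable for every $e$ at some $\alpha$. Define
\[
e(V)=\big(\Psi(Y_0),\ \Phi,\ b+Bh+\bar B\mE h,\ f+X,\ 0\big),
\]
with all coefficients evaluated along $V$. A solution at $\alpha+\delta$ is a fixed point of the map sending $V$ to the solution at $\alpha$ with perturbation $e+\delta e(V)$. This map is $C_*\delta$-Lipschitz on $\mM$. Finitely many steps of equal size therefore reach $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
\textbf{Step 1: the decoupling field.}
The two previous proofs work on $[t,T]$ with an $\sF_t$-measurable initial value. As no laws are present, they also work with $\mE_t$ in place of $\mE$. For two solutions on $[t,T]$ they give
\begin{equation}\label{cond}
\mu\,\mE_t\Big[|\hat\Phi|^2+\nu|\hat X_T|^2+\int_t^T|\hat X_s|^2\dif s\Big]\le\la\hat Y_t,\hat X_t\ra,\qquad|\hat Y_t|^2\le C\la\hat Y_t,\hat X_t\ra .
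\end{equation}
Let $V^{t,x}$ be the solution with $X_t=x$, and put $\varphi(t,x):=Y_t^{t,x}$. By \eqref{cond}, $\varphi$ is $C$-Lipschitz in $x$. The system can also be solved in the filtration generated by $W$ and the increments of $\tW$ after $t$, so $\varphi(t,x)$ is $\sG_t$-measurable. As usual (cf.\ \cite{MWZZ}), we take a progressive version, and uniqueness gives $Y_s=\varphi(s,X_s)$ for every solution. Thus $X$ solves
\begin{equation}\label{closed}
\dif X=\big[b(s,X,\varphi(s,X))+Bh(s,B^\top\varphi(s,X))\big]\dif s+\sum_j(C_jX+\kappa_j)\dif W_j+\sigma\dif\tW .
\end{equation}

Along $V^{t,x}$, put $M=-B\,Dh(s,p_s)B^\top$ and consider the matrix system
\begin{equation}\label{var}
\begin{cases}
\dif J=[b_xJ+(b_y-M)\cY]\dif s+\sum_jC_jJ\dif W_j,&J_t=I,\\
\dif\cY=[f_xJ+f_y\cY-\sum_jC_j^\top\cZ_j]\dif s+\sum_j\cZ_j\dif W_j+\widetilde\cZ\dif\tW,&\cY_T=\Phi_xJ_T .
\end{cases}
\end{equation}
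It is uniquely solvable by Lemma \ref{cont}. By \eqref{closed}, $\mE_t\sup_s|X^{t,x+v}_s-X^{t,x}_s|^4\le C_*|v|^4$, and the same bound holds for $Y$. Hence $V^{t,x+v}-V^{t,x}-(J,\cY,\cZ)v$ solves \eqref{var} with initial value $0$ and a perturbation of conditional norm at most $C_*|v|^2$. It follows that
\[
|\varphi(t,x+v)-\varphi(t,x)-\cY_tv|\le C_*|v|^2 .
\]
So $P:=D\varphi$ exists and is $C_*$-Lipschitz in $x$, and $\cY_s=P(s,X_s)J_s$.

Let $S:=\frac12(P+P^\top)$. From \eqref{cond} and $P^\top=2S-P$ we obtain
\begin{gather}
|P|\le C,\qquad|Pv|^2+|P^\top v|^2\le C\la Sv,v\ra,\label{sector}\\
S(t,x)\ge\mu\,\mE_t\Big[\nu J_T^\top J_T+\int_t^TJ_s^\top J_s\dif s\Big].\label{gram}
\end{gather}
It remains to prove $S\ge cw^nI$ and \eqref{occg}. In both cases the quantity to control is
\[
a(s,x):=-\dv_x\big[Bh(s,B^\top\varphi(s,x))\big],\qquad a(s,X_s)=\tr(MP).
\]

\medskip\noindent\textbf{Step 2: lower bound in case (B).}
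We first note that
\begin{equation}\label{cov}
\int_0^\tau e^{rA}\sigma\sigma^\top e^{rA^\top}\dif r\ge c\,\tau\,\sigma\sigma^\top\qquad(0<\tau\le1).
\end{equation}
Indeed, by the Cayley--Hamilton theorem each component $y$ of $r\mapsto\sigma^\top e^{\tau rA^\top}v$ solves a monic linear ODE of order $n$ whose constant coefficients are bounded by $C$. Compactness in the coefficients and in the normalized initial data gives $y(0)^2\le C\int_0^1y^2\dif r$, which is \eqref{cov}.

Let $G_s=\int_t^se^{(s-r)A}\sigma\dif\tW_r$, with $s-t\le1$. By \eqref{cov}, $G_s$ has the law of $\sqrt{c(s-t)}\,\sigma\cN$ plus an independent Gaussian vector. Gaussian integration by parts gives, for deterministic $\Xi\in C^1(\mR^n;\mR^\ell)$ with $\Xi$ and $D\Xi$ of polynomial growth,
\begin{equation}\label{gibp}
\big|\mE\tr\big(D\Xi(x+G_s)\sigma\big)\big|\le C(s-t)^{-1/2}\big(\mE|\Xi(x+G_s)|^2\big)^{1/2}.
\end{equation}

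Let $X$ solve \eqref{closed} on a window $[t,t']$, from any $\sF_t$-measurable initial value. Let $\bar X$ solve the same equation from the same value with $\sigma\dif\tW$ deleted. By (B) and \eqref{adj},
\[
\dif(X-\bar X)=\big[A(X-\bar X)+\sigma\vartheta(s,X-\bar X)\big]\dif s+\sigma\dif\tW,\qquad|\vartheta(s,x)|\le C(1+|x|).
\]
Write $\bar\mE$ for expectation given $\sF_t\vee\sG_T$. Under $\bar\mE$ the objects $\bar X,\vartheta,\varphi,B,h$ are deterministic, and $\tW$ is still a Brownian motion after $t$. By Girsanov's theorem, the law of $X-\bar X$ has a density with respect to the law of $G$. Its second moment is at most $(\bar\mE\exp(6\int_t^{t'}|\vartheta(s,G_s)|^2\dif s))^{1/2}$, which is at most $C$ if $t'-t\le c$. On such windows, every path functional $\mathcal F\ge0$ satisfies
\begin{equation}\label{girs}
\bar\mE\,\mathcal F(X-\bar X)\le C\big(\bar\mE\,\mathcal F(G)^2\big)^{1/2}.
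\end{equation}

Put
\[
\Xi(s,x)=\Theta_s\big[h(s,B_s^\top\varphi(s,\bar X_s))-h(s,B_s^\top\varphi(s,\bar X_s+x))\big].
\]
Then $|\Xi|\le C(1+|x|)$. Since $B=\sigma\Theta$, we have $a(s,\bar X_s+x)=\tr(D\Xi(s,x)\sigma)$. We claim that
\[
\mathcal A:=\int_t^{t'}\tr(D\Xi\,\sigma)(s,G_s)\dif s\qquad\text{satisfies}\qquad\bar\mE\mathcal A^2\le C .
\]
By mollification we may assume that $\Xi$ is smooth in $x$ with bounded derivatives. Let $\chi(s,x)$ be the expectation of $\int_s^{t'}\tr(D\Xi\,\sigma)(r,G_r)\dif r$ when $G$ is started from $x$ at time $s$. By \eqref{gibp}, $|\chi(s,x)|\le C(1+|x|)$. By the Clark--Ocone formula, the variance of $\mathcal A$ equals
\[
\mathcal I:=\bar\mE\int_t^{t'}|D\chi\,\sigma|^2(s,G_s)\dif s .
\]
The Markov property and \eqref{gibp}, applied to $\chi\Xi$, give
\begin{align*}
\mathcal I\le\bar\mE\mathcal A^2&=2\,\bar\mE\int_t^{t'}\big[\chi\tr(D\Xi\,\sigma)\big](s,G_s)\dif s\\
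&=2\,\bar\mE\int_t^{t'}\big[\tr(D(\chi\Xi)\sigma)-D\chi\,\sigma\,\Xi\big](s,G_s)\dif s\le C+C\sqrt{\mathcal I}.
\end{align*}
This proves the claim.

Now use \eqref{girs} and add over a bounded number of windows. We obtain
\[
\mE_t\Big|\int_t^sa(r,X_r)\dif r\Big|\le C\qquad(t\le s\le T).
\]
As $C_j=0$, Liouville's formula gives $\log\det J_s=\int_t^s[\tr(b_x+b_yP)-a]\dif r$. By Jensen's inequality, $\mE_t(\det J_s)^{2/n}\ge c$. The function $\det^{1/n}$ is increasing, concave and homogeneous on nonnegative matrices. Hence \eqref{gram} gives $(\det S(t,x))^{1/n}\ge c\,w(t)$. Since $S\le CI$, we conclude that $S\ge c\,w^nI$.

\medskip\noindent\textbf{Step 3: proof of \eqref{occg} in case (B).}
Take a window $[t,t']\subset[0,T']$ as in Step 2, and times $t\le s'<s\le t'$. Put $\tau=s-s'$. We have $B_sB_s^\top\le L^2\sigma\sigma^\top$. So by \eqref{cov}, given the past at time $s'$, the vector $G_s$ is distributed as $\sqrt{c\tau}B_s\cN$ plus an independent vector.

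By Step 2 and Assumption 1 (iv), the map $z\mapsto B_s^\top\varphi(s,x+B_sz)$ is Lipschitz and strongly monotone on $\mR^k$, uniformly in $x$. It is therefore a bi-Lipschitz bijection. Hence the conditional law of $q_s:=B_s^\top\varphi(s,\bar X_s+G_s)$ is a mixture of laws with densities at most
\[
C\tau^{-k/2}\exp(-c|q-q_0|^2/\tau),\qquad q_0\in\mR^k .
\]
If $r\le\sqrt\tau$, apply Lemma \ref{osc}(2) on the balls $\mathbb B_{j\sqrt\tau}(q_0)$, $j\ge1$, and sum over $j$. This bounds the conditional mean of $\osc_rg(s,q_s)$ by $Cr\tau^{-1/2}$. If $r>\sqrt\tau$, the same bound follows from $\osc_rg\le L(1+2r)$.

Integrating in $s$ and using \eqref{energy}, we get $\bar\mE(\int_t^{t'}\osc_rg(s,q_s)\dif s)^2\le Cr^2$. Now \eqref{girs} and a sum over windows give \eqref{occg}.

\medskip\noindent\textbf{Step 4: a Riccati inequality in case (A).}
Here $M$ is symmetric and nonnegative, so $a=\tr(MS)\ge0$. The matrix $J$ solves a linear SDE with bounded coefficients and is invertible. Hence $P_s:=P(s,X_s)=\cY_sJ_s^{-1}$ is an It\^o process. Let $\Lambda_j$ be its coefficient of $\dif W_j$. By \eqref{var}, $\cZ_j=(\Lambda_j+PC_j)J$, and the drift of $P$ is
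\[
f_x+f_yP-Pb_x-Pb_yP+PMP-\sum_j\big(C_j^\top\Lambda_j+\Lambda_jC_j+C_j^\top PC_j\big).
\]
Let $\dif\zeta=\sum_jC_j\zeta\dif W_j$, with $\zeta_t$ a fixed unit vector. The last sum cancels in It\^o's formula for $\la P\zeta,\zeta\ra=\la S\zeta,\zeta\ra$.

By \eqref{mono}, $\la f_x\zeta,\zeta\ra\le-\mu|\zeta|^2$. By \eqref{sector}, the next three terms contribute at most $\frac\mu2|\zeta|^2+C\la S\zeta,\zeta\ra$. Finally,
\[
\la PMP\zeta,\zeta\ra=\la MS\zeta,S\zeta\ra-\la M(P-S)\zeta,(P-S)\zeta\ra\le a\,\la S\zeta,\zeta\ra .
\]
So the drift of $\la S\zeta,\zeta\ra$ is at most $-\frac\mu2|\zeta|^2+(C+a)\la S\zeta,\zeta\ra$. With $\mathcal E_s=\exp(-\int_t^s(C+a)\dif r)$, the process
\[
\mathcal E_s\la S_s\zeta_s,\zeta_s\ra+\frac\mu2\int_t^s\mathcal E_r|\zeta_r|^2\dif r
\]
is a nonnegative supermartingale. We have $S_T\ge\mu\nu I$ and $\mE_t\log|\zeta_s|\ge-C$. Jensen's inequality therefore gives
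\begin{equation}\label{ric}
S(t,x)\ge c\Big(\nu e^{-\alpha(T)}+\int_t^Te^{-\alpha(s)}\dif s\Big)I,\qquad\alpha(s):=\mE_t\int_t^sa(r,X_r^{t,x})\dif r .
\end{equation}

\medskip\noindent\textbf{Step 5: a short window estimate in case (A).}
Let $g$ be as in the lemma, and in addition $C^1$ with bounded derivative. Put
\[
\Gamma=-Dg(s,B^\top\varphi(s,x)),\qquad a_g(s,x)=\tr(\Gamma B^\top SB).
\]
The matrix $\Gamma$ is symmetric and nonnegative, and $a_h=a$. We claim that there is $c_0>0$, with the same dependence as $c$, such that the following holds. If $S\ge\gamma I$ on $[t_1,t_2]\times\mR^n$ and $\tau:=t_2-t_1\le c_0\gamma$, then every solution of \eqref{closed} satisfies
\begin{equation}\label{window}
\mE_{t_1}\int_{t_1}^{t_2}a_g(s,X_s)\dif s\le C\sqrt\tau .
\end{equation}

By \eqref{adj}, the Gaussian averages at scale $1$ satisfy $|Dg_1|+|g-g_1|\le C$, and likewise for $h$. For $t\in[t_1,t_2]$, let $\tX$ solve \eqref{closed} from time $t$, with the same $\varphi$ but with $h_1$ in place of $h$. Its coefficients have derivatives bounded by $C$. Let $\widetilde J$ be the derivative of its flow, and put
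\[
R_s^*=\sup_{t\le r\le r'\le s}|\widetilde J_{r'}\widetilde J_r^{-1}-I| .
\]
Standard moment estimates give $\mE_tR^*_{t_2}\le C\sqrt\tau$. Let $m$ be the least constant that bounds $\mE_t\int_t^{t_2}a_g(s,\tX_s)\dif s$ for all $t\in[t_1,t_2]$ and all $\sF_t$-measurable initial values. It is finite because $Dg$ is bounded.

Fix $s\in(t,t_2]$, and shift $\tW_r$ by $\theta(r-t)/(s-t)$ on $[t,s]$, where $\theta\in\mR^\ell$. The derivative of $\tX_s$ in $\theta$ at $0$ is
\[
\frac1{s-t}\int_t^s\widetilde J_s\widetilde J_r^{-1}\dif r\;\sigma=(I+R_s)\sigma,\qquad|R_s|\le R_s^* .
\]
The field $\Xi(x)=\Theta_s(g_1-g)(s,B_s^\top\varphi(s,x))$ is bounded by $C$. It is $\sG_s$-measurable, so the shift leaves it unchanged. Differentiating the Cameron--Martin formula in $\theta$ gives
\[
\mE_t\tr\big[D\Xi(\tX_s)(I+R_s)\sigma\big]=\frac{\mE_t\la\Xi(\tX_s),\tW_s-\tW_t\ra}{s-t}\le\frac C{\sqrt{s-t}} .
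\]
Since $B=\sigma\Theta$ and $Dg_1$ is bounded, it follows that
\[
\mE_t\tr\big[\Gamma B^\top P(I+R_s)B\big]\le C(s-t)^{-1/2},
\]
where $\Gamma$ and $P$ are evaluated at $(s,\tX_s)$. The part of this trace without $R_s$ is $a_g$. For the other part, let $v_i$ be the columns of $B\Gamma^{1/2}$. By \eqref{sector} and $S\ge\gamma I$,
\[
\big|\tr[\Gamma B^\top PR_sB]\big|\le R_s^*\sum_i|P^\top v_i||v_i|\le C\gamma^{-1/2}R_s^*\sum_i\la Sv_i,v_i\ra=C\gamma^{-1/2}R_s^*\,a_g .
\]
The process $R^*$ is continuous, adapted and nondecreasing, with $R^*_t=0$. Hence
\[
\mE_t\int_t^{t_2}R_s^*\,a_g\dif s=\mE_t\int_t^{t_2}\mE_r\Big[\int_r^{t_2}a_g\dif s\Big]\dif R_r^*\le Cm\sqrt\tau .
\]
Altogether $m\le C\sqrt\tau+C\sqrt{\tau/\gamma}\,m$. For $c_0$ small this gives $m\le C\sqrt\tau$.

The drifts of $X$ and $\tX$ differ by $\sigma\Theta(h-h_1)$, and $\Theta(h-h_1)$ is bounded by $C$. A Girsanov transformation of $\tW$, the Cauchy--Schwarz inequality and \eqref{energy} now give \eqref{window}.

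\medskip\noindent\textbf{Step 6: conclusion in case (A).}
Let $\eta$ be the largest number in $[0,1]$ such that $S(t,x)\ge\eta\,w(t)I$ a.s.\ for all $t,x$. Since $a\le C_*$, \eqref{ric} shows that $\eta>0$.

Fix $t$ with $w(t)>0$, and put
\[
\gamma=\tfrac12\eta\,w(t),\qquad\delta=\min\big\{\tfrac12w(t),\sqrt{\eta\,w(t)}\big\}.
\]
Then $S\ge\gamma I$ on $[t,(t+\delta)\wedge T]$. For $s>t$ in this interval, cut $[t,s]$ into $N=\lceil(s-t)/(c_0\gamma)\rceil$ equal windows. By \eqref{window} with $g=h$,
\[
\alpha(s)\le C\sqrt{N(s-t)}\le C\Big(s-t+\frac{(s-t)^2}{c_0\gamma}\Big)^{1/2}\le C .
\]
So \eqref{ric} gives $S(t,x)\ge c\delta I$ if $t+\delta\le T$, and $S(t,x)\ge c\,w(t)I$ otherwise. In both cases $S(t,x)\ge c\sqrt\eta\,w(t)I$, because $w\le T+1$. By the choice of $\eta$,
\[
\eta\ge\min\{1,c\sqrt\eta\}.
\]
Since $\eta>0$, this gives $\eta\ge\min\{1,c^2\}$, which does not involve $C_*$. In particular \eqref{bilip} holds.

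Finally, let $g$ be as in the lemma. Then $g_r$ satisfies the hypotheses of Step 5 with the same $L$. On $[0,T']$ we have $S\ge cI$ and $B^\top SB\ge cI$. By Lemma \ref{osc}(3),
\[
\osc_rg(s,p_s)\le-Cr\dv g_r(s,p_s)\le Cr\,a_{g_r}(s,X_s).
\]
Adding \eqref{window} over a bounded number of windows proves \eqref{occg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Approximation.} For $\varepsilon\in(0,1]$, the Gaussian average $h_\varepsilon$ satisfies the same assumptions as $h$ and has bounded first and second derivatives. Let $V^\varepsilon,p^\varepsilon,u^\varepsilon$ be given by Lemma \ref{cont}. Applying \eqref{adj} at the points $p+\varepsilon\cN$ and $q+\varepsilon'\cN$ gives
\[
\la h_\varepsilon(t,p)-h_{\varepsilon'}(t,q),p-q\ra\le C(\varepsilon+\varepsilon')(1+|p-q|).
\]
By \eqref{pr1}, $V^\varepsilon$ converges as $\varepsilon\to0$ in the norm on the left of \eqref{pr1}. Call the limit $(X,Y,Z)$. Then $p^\varepsilon\to p:=B^\top Y+\bar B^\top\mE Y$ in $L^2_\mF$.

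\textbf{The occupation bound.} In the system for $V^\varepsilon$, freeze the laws, $\mE u^\varepsilon$, $\mE Y^\varepsilon$ and $Y_0^\varepsilon$. The frozen system has drift $b+\bar B\mE u^\varepsilon$ and adjoint function $h_\varepsilon(t,\cdot+\bar B_t^\top\mE Y_t^\varepsilon)$, and $V^\varepsilon$ solves it. Mollify its coefficients $b,f,\Phi$ in $(x,y)$ with a symmetric kernel at scale $\delta$. This preserves Assumptions 1 and 2, by Jensen's inequality in the case of $\Phi$. It changes the coefficients by at most $C\delta$.

We obtain a regular system, with solution $\check V^\varepsilon$ and field $\varphi^\varepsilon$. By Lemma \ref{cont} we may choose $\delta$ so that $\|\check V^\varepsilon-V^\varepsilon\|\le\varepsilon$. Apply \eqref{occg} with $g=h(t,\cdot+\bar B_t^\top\mE Y^\varepsilon_t)$. For every $E\in\sF_t$,
\[
\mE\Big[1_E\int_t^{T'}\osc_rh\big(s,B_s^\top\check Y_s^\varepsilon+\bar B_s^\top\mE Y_s^\varepsilon\big)\dif s\Big]\le Cr\,\mP(E).
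\]
The argument of $\osc_rh$ converges to $p$ almost everywhere along a subsequence. Lemma \ref{osc}(1) and Fatou's lemma give \eqref{occ}. Letting $r\downarrow0$ and then $T'\uparrow T$ shows that $h(t,\cdot)$ is continuous at $p_t$ almost everywhere.

\textbf{Existence.} By this continuity, $u^\varepsilon=h_\varepsilon(\cdot,p^\varepsilon)\to u:=h(\cdot,p)$ in measure. Since $|u^\varepsilon-u|\le C(1+|p^\varepsilon-p|)$, the convergence holds in $L^2_\mF$. By \eqref{pr2}, $V^\varepsilon$ converges in $\mM$, and the limit solves \eqref{pi}.

\textbf{Uniqueness.} If $(V',u')$ is a relaxed solution, then $\la u'_t-h(t,p_t),p_t'-p_t\ra\le0$. By \eqref{pr1}, $V'=V$. In the definition of a relaxed solution, take $q=p_t-\theta v$ and let $\theta\downarrow0$. Continuity at $p_t$ gives $\la u_t'-u_t,v\ra\le0$ for all $v$, so $u'=u$.

\textbf{The field.} The fields $\varphi^\varepsilon$ satisfy \eqref{bilip}, and $|\varphi^\varepsilon(t,0)|\le|\check Y^\varepsilon_t|+C|\check X^\varepsilon_t|$. They are therefore bounded in $L^2(\Omega\times[0,T]\times\mR^n)$ with Gaussian weight in $x$. Moreover $\varphi^\varepsilon(\cdot,X)\to Y$ in $L^2_\mF$. By Mazur's lemma, convex combinations of tails of a sequence $\varphi^{\varepsilon_j}$ converge almost everywhere. By the uniform Lipschitz bound they converge for all $x$, for almost every $(\omega,t)$. The limit $\varphi$ satisfies \eqref{bilip} and $Y_t=\varphi(t,X_t)$.
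\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
(1) Put $\mathcal D_t=\int_0^t|h(s,p_s')-u_s|\dif s$ and $\mathcal D=\mathcal D_{T'}\in L^2$. Fix $t\le T'$. For $j\in\mathbb Z$ let $\tau_j=T'\wedge\inf\{s\ge t:R_s\ge2^j\}$. On $[\tau_j,\tau_{j+1})$ the integrand is at most $\osc_{2^{j+1}}h(s,p_s)$, and it vanishes where $R_s=0$. By \eqref{occ} at the stopping times $\tau_j$,
\[
\mE_t[\mathcal D-\mathcal D_t]\le C\sum_j2^j\,\mP(R_T\ge2^j\,|\,\sF_t)\le C\,\mE_tR_T .
\]
As in Garsia's lemma, $\mE\mathcal D^2=2\mE\int_0^{T'}\mE_t[\mathcal D-\mathcal D_t]\dif\mathcal D_t\le C\mE[R_T\mathcal D]$. The Cauchy--Schwarz inequality gives (1).

(2) Where $u_t'\ne u_t$, take $q=p_t-r(u_t'-u_t)/|u_t'-u_t|$ in the definition of $\mathfrak g$. Integrating $h$ along the segment from $q$ to $p_t$ gives
\[
|u_t'-u_t|\le r^{-1}\mathfrak g_t(u')+\osc_rh(t,p_t)\qquad\text{for all }r>0 .
\]
Now put $\mathcal D_t=\int_0^t|u'_s-u_s|\dif s$, $\mathcal D=\mathcal D_{T'}$ and $\tau_j=T'\wedge\inf\{t:\mathcal D_t\ge2^j\}$. On $[\tau_j,\tau_{j+1})$ use the last inequality with $r=\theta2^j$, where $\theta>0$. By \eqref{occ},
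\[
\tfrac12\mE\mathcal D^2=\mE\int_0^{T'}\mathcal D_t\dif\mathcal D_t\le\frac2\theta\,\mE\int_0^{T'}\mathfrak g_t(u')\dif t+C\theta\sum_j4^j\,\mP(\mathcal D\ge2^j).
\]
The last sum is at most $\frac43\mE\mathcal D^2<\infty$, so a small $\theta$ gives the estimate. If $u'=h(\cdot,p')$, the supremum defining $\mathfrak g$ is attained at $q=p'_t$. Convexity of $\cH$ then gives $\mathfrak g_t(u')\le-\la u_t-u_t',p_t-p_t'\ra$, which proves \eqref{dom}.

(3) Put $\Delta^2=\mE(\int_0^T|\hat u_t|\dif t)^2$. Apply (1) with $T'=T$ and
\[
R_t=L\sup_{s\le t}\big(|\hat Y_s|+\mE|\hat Y_s|\big)+\|\varrho\|_\infty .
\]
This gives $\Delta^2\le C(\mE\sup_t|\hat Y_t|^2+\|\varrho\|_\infty^2)$. Monotonicity of $h$ gives $\la\hat u,\hat p\ra\le|\hat u||\varrho|$. By Lemma \ref{prior},
\[
\|\hat V\|^2+\Delta^2\le C\big(\|\varrho\|_\infty\Delta+\|e\|\|\hat V\|+\|e\|^2+\|\varrho\|_\infty^2\big),
\]
and Young's inequality gives (3).

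(4) For a continuous path $v(\cdot)$, Theorem \ref{main} gives a solution $V^v$, with constants independent of $v$. For another path $v'$, the triple $V^{v'}$ solves the system for $v$ with a perturbation and a shift of size at most $C\varepsilon\|v-v'\|_\infty$. By (3), the map $v\mapsto(\mE X^v,\mE Y^v)$ is $C\varepsilon$-Lipschitz on $C([0,T];\mR^{2n})$. For small $\varepsilon$ it has a unique fixed point.
\end{proof}

\subsection{Oscillation of monotone maps}

The variation bound used in part (2) below is due to Alberti and Ambrosio \cite{AA}. Related integral estimates for gradients of convex functions are in \cite{CDM}.

\begin{lem}\label{osc}
Let $g:\mR^k\to\mR^k$ satisfy \eqref{adj}.
\begin{itemize}
\item[(1)] The function $\osc_rg$ is lower semicontinuous. Its defining supremum may be restricted to rational points, so it is jointly measurable when $g$ depends measurably on parameters.
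\item[(2)] $\int_{\mathbb B_R(q_0)}\osc_rg(p)\dif p\le CrR^{k-1}(1+R)$ for $0<r\le R$ and all $q_0$.
\item[(3)] If $-g$ is a subgradient of a convex function, then $\osc_rg\le-Cr\dv g_r$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Lower semicontinuity holds because the balls are open. Given $q$ and a unit vector $v$, choose rational points $q_j=q-\theta_jv_j$ with $\theta_j\downarrow0$ and $v_j\to v$. Monotonicity and local boundedness give $\la g(q),v\ra\le\liminf_j\la g(q_j),v\ra$. Applying this to $(q,v)$ and to $(q',-v)$ proves the second claim.

(2) Let $\tilde g$ be smooth and monotone increasing on $\mathbb B_1$, with oscillation at most $1$. The map $\mathrm{id}+\tilde g$ is injective and has bounded image. All singular values of $I+D\tilde g$ are at least $1$, so the largest is at most $|\det(I+D\tilde g)|$. A change of variables gives $\int_{\mathbb B_1}|D\tilde g|\le C$. Scaling and mollification then give
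\[
|Dg|(\mathbb B_{3R}(q_0))\le CR^{k-1}(1+R).
\]
Let $\bar g$ be the mean of $g$ on $\mathbb B_{2r}(p)$. Take $q\in\mathbb B_r(p)$ with $g(q)\ne\bar g$, and put $v=(\bar g-g(q))/|\bar g-g(q)|$. For $z\in\mathbb B_{r/4}(q+rv/2)$, monotonicity gives
\[
\la\bar g-g(z),z-q\ra\ge\la\bar g-g(q),z-q\ra\ge\tfrac r4|\bar g-g(q)| .
\]
Hence $|g(z)-\bar g|\ge\frac13|g(q)-\bar g|$ on this small ball. By Poincar\'e's inequality,
\[
\osc_rg(p)\le Cr^{-k}\int_{\mathbb B_{2r}(p)}|g-\bar g|\le Cr^{1-k}|Dg|(\mathbb B_{2r}(p)).
\]
Integrating over $p\in\mathbb B_R(q_0)$ gives (2).

(3) By translation and scaling, take $p=0$ and $r=1$. Subtracting a constant from $g$, we may assume that $g(0)=0$ and $-g\in\partial\cH$ with $\cH\ge\cH(0)=0$. Gaussian integration by parts and convexity give
\[
-\dv g_1(0)=\mE\la-g(\cN),\cN\ra\ge\mE\,\cH(\cN)\ge c\int_{\mathbb B_3}\cH\ge c\sup_{\mathbb B_2}\cH\ge c\sup_{\mathbb B_1}|g| ,
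\]
with constants depending only on $k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mR^n$, Math. Z. 230 (1999), 259--316.
\bibitem{Benes} V. E. Bene\v s, Girsanov functionals and optimal bang-bang laws for final value stochastic control, Stochastic Process. Appl. 2 (1974), 127--140.
\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang, S. C. P. Yam, On mean field monotonicity conditions from control theoretical perspective, arXiv:2412.05189.
\bibitem{BYZ} A. Bensoussan, S. C. P. Yam, Z. Zhang, Well-posedness of mean-field type forward-backward stochastic differential equations, Stochastic Process. Appl. 125 (2015), 3327--3354.
\bibitem{CF} L. A. Caffarelli, A. Friedman, Convexity of solutions of semilinear elliptic equations, Duke Math. J. 52 (1985), 431--456.
\bibitem{CDM} G. Carlier, A. Delalande, Q. M\'erigot, Quantitative stability of the pushforward operation by an optimal transport map, Found. Comput. Math. (2024).
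\bibitem{CD} R. Carmona, F. Delarue, Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics, Ann. Probab. 43 (2015), 2647--2700.
\bibitem{CWW} E. Casas, D. Wachsmuth, G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems, SIAM J. Control Optim. 55 (2017), 3066--3090.
\bibitem{CMY} J. Chen, J. Ma, H. Yin, Forward-backward SDEs with discontinuous coefficients, Stoch. Anal. Appl. 36 (2018), 274--294.
\bibitem{CGLR} R. Chenevat, D. Goreac, Q. Li, A. Rapaport, About the bang-bang principle for controlled affine dynamics with Brownian noise, J. Convex Anal. 33 (2026), 801--816.
\bibitem{Davie} A. M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007), rnm124.
\bibitem{FGP} F. Flandoli, M. Gubinelli, E. Priola, Well-posedness of the transport equation by stochastic perturbation, Invent. Math. 180 (2010), 1--53.
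\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.
\bibitem{JX} S. Ji, X. Xue, Stochastic linear quadratic optimal control with general control domain, arXiv:1710.11302.
\bibitem{LLLL} J. Li, X. Li, Y. Li, S. Luo, Mean-field linear-quadratic control with input constraints, arXiv:2612.01600.
\bibitem{LNWY} Liu, Niu, Wang, Yu, work on FBSDEs with nonlinear domination-monotonicity conditions (2026), as cited and described in \cite{Wu}.
\bibitem{LMT} P. Luo, O. Menoukeu-Pamen, L. Tangpi, Strong solutions of forward-backward stochastic differential equations with measurable coefficients, arXiv:2001.07753.
\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, Ann. Appl. Probab. 25 (2015), 2168--2214.
\bibitem{Miao} L. Miao, Optimal control of scalar diffusions with finite action sets, arXiv:2610.37344.
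\bibitem{NX} K. Nam, Y. Xu, Coupled FBSDEs with measurable coefficients and its application to parabolic PDEs, arXiv:2110.04641.
\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, SIAM J. Control Optim. 37 (1999), 825--843.
\bibitem{Rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, Econometrica 33 (1965), 520--534.
\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, SIAM J. Control Optim. 61 (2023), 22--46.
\bibitem{Wu} H. Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity conditions and stochastic optimal controls of linear system with quadruple controls, arXiv:2605.09374.
\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, Appl. Math. Optim. 85 (2022).
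\end{thebibliography}

\end{document}
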